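\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Existence of the Stabilizing Solution Is Undecidable for Periodic Stochastic Game-Theoretic Riccati Differential Equations with Piecewise Polynomial Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which parameter sets occur as the set on which a periodic Stochastic Game-Theoretic Riccati Differential Equation has a periodic stabilizing solution. For coefficients that are piecewise polynomial in time and polynomial in a parameter $p\in[0,1]^d$, with rational data, they are exactly the effectively open sets. Every such set already occurs for the bounded real equation of a stable It\^o system with state- and disturbance-dependent noise. The coefficients may be taken constant on each third of the period, or of any prescribed finite smoothness. Consequently no algorithm decides whether the stabilizing solution exists, even when the dimensions and the dynamics are fixed. The same holds for the test whether a periodic stochastic $H_\infty$ norm is less than one, and for strict feasibility of periodic differential linear matrix inequalities. On solvable instances, neither the size of the solution nor the number of outer steps of the dual-layer iteration has a computable bound in terms of the size of the data.

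\noindent\textbf{Keywords:} Stochastic Game-Theoretic Riccati Differential Equations; Stabilizing Solutions; Periodic Coefficients; Undecidability; Stochastic $H_\infty$ Control
\end{abstract}

\section{Introduction}

This paper concerns the Stochastic Game-Theoretic Riccati Differential Equation (SGTRDE)
\begin{equation}\label{eq:sgtrde}
\dot X(t)+\mathcal G(t,X(t))=0
\end{equation}
for a symmetric $n\times n$ matrix $X(t)$, where
\begin{align*}
\mathcal G(t,X)&=A_0^\top X+XA_0+\sum_{k=1}^rA_k^\top XA_k+M-S(t,X)^\top R(t,X)^{-1}S(t,X),\\
S(t,X)&=B_0^\top X+\sum_{k=1}^rB_k^\top XA_k+L^\top,\qquad
R(t,X)=R+\sum_{k=1}^rB_k^\top XB_k .
\end{align*}
The coefficients $A_k,B_k,M,L,R$ are $\theta$-periodic in $t$. Solutions must satisfy the sign condition
\begin{equation}\label{eq:sign}
R(t,X(t))\ \text{has $m_1$ negative and $m_2$ positive eigenvalues for all } t,
\end{equation}
where $m_1$ and $m_2$ are the numbers of controls of the two players in a zero-sum linear-quadratic stochastic differential game. The stabilizing solution supplies the equilibrium feedback of the game \cite{SYZ,DAM}. As a special case, it decides whether a stochastic $H_\infty$ specification is met \cite{HP,DMS}.

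Algorithms for this solution have been extended step by step. The recursion of Lanzon, Feng, Anderson and Rotkowitz \cite{LFAR} was carried over to stochastic algebraic equations in \cite{FA,DI,WangARE}, and time-varying equations were treated in \cite{Dragan15,DA}. Wang \cite{Wang} gave a dual-layer iteration for the periodic equation \eqref{eq:sgtrde} with both controls in the diffusion. Its convergence theorem assumes that a certain set $\mathcal A^\Sigma$ of periodic feedback laws is nonempty, and membership in that set is defined by the solvability of another Riccati equation. Known existence criteria are of a similar kind. They ask for a solution of an auxiliary equation or differential inequality, or for an operator norm bound \cite{DAM,DMS,Du}.

This leaves two basic questions. Can one tell from the coefficients whether the stabilizing solution exists? If it exists, can the work needed to find it be bounded in advance? For constant coefficients both answers are yes, by Tarski's decision method \cite{Tarski}. We show that for periodic coefficients both answers are no.

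Our main result, Theorem~\ref{thm:main}, treats families whose coefficients are piecewise polynomial in $t$ and polynomial in $p\in[0,1]^d$, with rational data. It states that \emph{a set of parameters is the solvability region of such a family if and only if it is effectively open}, that is, a union of rational balls that some algorithm can list. Every such set is obtained with a stable plant, a positive definite state weight and an inactive minimizer. Cyclic switching between three constant sets of coefficients suffices. The following are consequences.
\begin{itemize}
\item Existence of the stabilizing solution is equivalent to the halting problem. So are the hypothesis $\mathcal A^\Sigma\neq\emptyset$, the strict $H_\infty$ norm test, and strict feasibility of the associated differential linear matrix inequality.
\item On instances that satisfy all hypotheses of \cite{Wang}, no computable function of the data bounds the norm of the solution or the number of outer iterations.
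\item A one-parameter family can be solvable at every rational parameter and unsolvable on a set of measure arbitrarily close to one.
\end{itemize}
The construction uses noise that depends on the maximizer's control, and the hard solvable instances have very small margins. The results therefore do not exclude approximating an optimal attenuation level, or complexity bounds that involve a condition number.

Undecidability is known for several problems on switched and nonlinear systems \cite{BT}, and for blow-up in polynomial initial value problems \cite{GBC}. These results do not transfer directly to \eqref{eq:sgtrde}. The Riccati flow is order preserving, and in our case concave. Moreover, the stabilizing solution attracts its neighbours and has no initial value in which to store an input. We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} and Richardson's passage from integers to real functions \cite{Rich}, with the constant $\pi$ removed in the spirit of \cite{Lacz}. That monotone systems can carry arbitrary dynamics on an unstable set goes back to Smale \cite{Smale}. The use of monomials as new variables is familiar from Lotka--Volterra normal forms \cite{Brenig}. The further step taken here is to build a singular periodic solution that performs an infinite search within one period. A regular stabilizing solution then exists exactly when the singular one is unstable.

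Section~\ref{sec:pre} fixes the definitions and introduces an auxiliary equation. Section~\ref{sec:main} proves the characterization. Section~\ref{sec:cons} derives the consequences for computation.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric matrices, with the Loewner order $\preceq$ and the spectral norm. The standard basis vectors are $e_1,\dots,e_n$.
\item If the coefficients jump, solutions are continuous and piecewise $C^1$. Pointwise conditions are then imposed on each closed piece.
\item $C$ denotes a positive constant that may change from line to line. It never depends on the parameter $p$ or on the perturbation size $\lambda$.
\end{itemize}

\subsection{The Game and Its Solvability Region}

Write $B_k=(B_{k1}\ B_{k2})$ and $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$. Equation \eqref{eq:sgtrde} belongs to the system
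\[
dx=(A_0x+B_0u)\,dt+\sum_{k=1}^r(A_kx+B_ku)\,dw_k ,
\]
in which $u_1$ maximizes and $u_2$ minimizes $\mathbb E\int_0^\infty(x^\top Mx+2x^\top Lu+u^\top Ru)\,dt$.

\begin{definition}
A $\theta$-periodic solution of \eqref{eq:sgtrde}--\eqref{eq:sign} is \emph{stabilizing} if the feedback $u=-R(t,X)^{-1}S(t,X)x$ makes the system exponentially stable in mean square. The SGTRDE is \emph{solvable} if it has such a solution.
\end{definition}

The derivative of $\mathcal G$ in $X$ is the closed-loop Lyapunov operator. Hence a periodic solution is stabilizing exactly when the derivative of the period map $X(\theta)\mapsto X(0)$ has spectral radius less than one.

There is at most one stabilizing solution. Indeed, let $X_1,X_2$ be two, with closed-loop states $x_1,x_2$ started from arbitrary vectors at a common time. By It\^o's formula $\mathbb E\,x_1^\top(X_1-X_2)x_2$ is constant, and it tends to zero.

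\begin{definition}
A \emph{rational family} $\Sigma(p)$, $p\in[0,1]^d$, is an SGTRDE whose period is divided into finitely many intervals with rational endpoints, on each of which all coefficients are polynomials in $(t,p)$ over $\mathbb Q$. Its \emph{solvability region} is the set of $p$ for which $\Sigma(p)$ is solvable.

A subset of a cube is \emph{effectively open} if it is the intersection of the cube with the union of a recursively enumerable family of open balls with rational centres and radii.
\end{definition}

If the coefficients do not depend on $t$, uniqueness forces the stabilizing solution to be constant. The solvability region is then semialgebraic.

\begin{definition}
An SGTRDE is in \emph{bounded real form} if $m_2=1$, $B_{k2}=0$ for $0\le k\le r$, and
\[
L=0,\qquad R=\diag(-I_{m_1},1),\qquad M\succ0,\qquad A_0+A_0^\top+\sum_{k=1}^rA_k^\top A_k\prec0 .
\]
\end{definition}

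We also use the Riccati inequality
\begin{equation}\label{eq:ineq}
\dot X+\mathcal G(t,X)\preceq0\quad\text{together with \eqref{eq:sign}}.
\end{equation}

\subsection{Design of the Construction}

We integrate backward in time and divide the period into three phases.
\begin{enumerate}
\item \emph{Search.} Starting from a matrix $Y^0(p)$, an explicit solution follows an entire forward orbit of a polynomial flow in finite time. It violates \eqref{eq:sign} at the final instant. One of its entries, $\sigma$, is identically zero. If the initial matrix is raised by $\lambda I$, the solution becomes regular and $\sigma$ ends at a positive value. The ratio $\sigma/\lambda$ is unbounded as $\lambda\downarrow0$ exactly when the orbit finds a witness for $p\in U$, where $U$ is the prescribed set.
\item \emph{Reset.} The whole matrix is brought between multiples of $\sigma I$ and $(\sigma+\lambda)I$.
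\item \emph{Load.} The matrix $Y^0(p)$ is added again.
\end{enumerate}
With enough damping, the excess $\lambda$ dies out when $p\notin U$. When $p\in U$, a small excess grows, and this produces the stabilizing solution.

\subsection{A Class of Auxiliary Equations}

Let $\Gamma$ be an $n\times n$ matrix with nonnegative rational entries, and let $E$ be a diagonal matrix with entries in $\{0,1\}$. For $Y\in\mathbb S^n$ with $Y_{11}>0$, put
\[
\Pi(Y)=\sum_{i,j}\Gamma_{ij}Y_{jj}\,e_ie_i^\top,\qquad
\mathcal F(Y)=\Pi(Y)-\frac{YEY}{Y_{11}} .
\]
The map $\mathcal F$ is positively homogeneous of degree one. Our auxiliary equation is
\begin{equation}\label{eq:aux}
Y'=-\kappa Y+\phi(t)^2\bigl(\mathcal F(Y)+Q\bigr),\qquad Y_{11}>0 .
\end{equation}
Here $\kappa\ge0$, the function $\phi$ is continuous with values in $[0,1]$, and $\Gamma$, $E$ and $Q\in\mathbb S^n$ are piecewise constant in $t$. A \emph{subsolution} satisfies \eqref{eq:aux} with $\preceq$ in place of equality, still with $Y_{11}>0$.

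\begin{lemma}\label{lem:realize}
The substitution $X(t)=I-Y(-t)$ turns a periodic equation \eqref{eq:aux} into an SGTRDE with its sign condition. Subsolutions correspond to solutions of \eqref{eq:ineq}. The matrix $Q$ enters only the weight $M$. If $\|Q\|\le1$ and $\kappa$ exceeds a bound depending only on $\Gamma$, the SGTRDE is in bounded real form.
\end{lemma}

\begin{proof}
Evaluate $\phi,\Gamma,E,Q$ at $-t$. Take $m_1=n$, $m_2=1$, $B_{k2}=0$, $L=0$, $R=\diag(-I,1)$, and
\begin{gather*}
A_0=-\tfrac\kappa2I-\phi^2E,\qquad B_{01}=\phi E,\qquad M=\kappa I+\phi^2\bigl(E-\Pi(I)-Q\bigr),\\
A_k=-\phi\,e_1e_k^\top E,\qquad B_{k1}=e_1e_k^\top\qquad(1\le k\le n).
\end{gather*}
Write each $\Gamma_{ij}$ as a sum of four rational squares $\rho^2$. For each square add a noise channel with $A_k=\phi\rho\,e_je_i^\top$ and $B_k=0$. These channels contribute $\phi^2\Pi(X)$ to $\mathcal G$.

Put $c=Y_{11}$. Then $R(t,X)=\diag(-cI,1)$, so \eqref{eq:sign} means $c>0$. The nonzero block of $S(t,X)$ is $-\phi E(Y-cI)$. Therefore
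\begin{align*}
\mathcal G(t,X)&=-\kappa X+M+\phi^2\Bigl(\Pi(X)-EX-XE+(1-c)E+\frac{(Y-cI)E(Y-cI)}{c}\Bigr)\\
&=\kappa Y-\phi^2\bigl(\mathcal F(Y)+Q\bigr).
\end{align*}
Since $\dot X(t)=Y'(-t)$, the equations and the inequalities correspond. The last assertion follows from the formulas for $A_0$, $A_k$ and $M$.
\end{proof}

\section{The Main Results}\label{sec:main}

\subsection{Order Structure of the Auxiliary Equation}

The derivative of $\mathcal F$ at $Z$ is
\[
\mathcal L_ZD=\Pi(D)-\frac{ZED+DEZ}{Z_{11}}+D_{11}\frac{ZEZ}{Z_{11}^2}.
\]
It has the Lyapunov form $D\mapsto C_0^\top D+DC_0+\sum_k C_k^\top DC_k$. Thus, along any continuous $Z(\cdot)$ with $Z_{11}>0$,
\begin{equation}\label{eq:pos}
D'\succeq-\kappa D+\phi^2\mathcal L_ZD,\quad D(t_0)\succeq0\quad\Longrightarrow\quad D(t)\succeq0\ \text{ for }t\ge t_0 .
\end{equation}

\begin{proposition}\label{prop:comp}
Let $Z$ be a subsolution of \eqref{eq:aux} on $[t_0,t_1]$.
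\begin{enumerate}
\item[(i)] Every solution with $Y(t_0)\succeq Z(t_0)$ exists on $[t_0,t_1]$ and satisfies $Y\succeq Z$.
\item[(ii)] If $Y$ and $Z$ are any two solutions on $[t_0,t_1]$, then $Y-Z\preceq D$, where $D$ solves the variational equation along $Z$ with $D(t_0)=Y(t_0)-Z(t_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Expanding the product gives
\[
\mathcal F(Y)=\mathcal L_ZY-Y_{11}\Bigl(\frac Y{Y_{11}}-\frac Z{Z_{11}}\Bigr)E\Bigl(\frac Y{Y_{11}}-\frac Z{Z_{11}}\Bigr).
\]
So $\mathcal F(Y)\preceq\mathcal L_ZY$, with equality for $Y=Z$. It follows that
\[
\mathcal L_Y(Y-Z)\preceq\mathcal F(Y)-\mathcal F(Z)\preceq\mathcal L_Z(Y-Z).
\]
By \eqref{eq:pos}, the right inequality gives (ii), and the left one gives $Y\succeq Z$ as long as $Y$ exists. In particular $Y_{11}$ stays away from zero. Also, $Y$ is bounded above by the solution of the linear equation obtained by setting $E=0$. Hence $Y$ exists on the whole interval.
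\end{proof}

\subsection{A Polynomial Flow That Recognizes an Effectively Open Set}

Fix an effectively open set $U\subset[0,1]^d$.

\begin{lemma}\label{lem:flow}
There are a vector field
\[
V=\sum_{i=1}^\nu z_i(1-z_i)G_i(z)\,\partial_i,\qquad G_i\in\mathbb Q[z],
\]
and initial points $z^0(p)\in(0,1)^\nu$ with the following properties.
\begin{enumerate}
\item[(i)] Each ratio $z^0_i/(1-z^0_i)$ is either $1$ or one of the functions $(1+p_j)^2$.
\item[(ii)] Along the orbit $z(s)$, $s\ge0$, of $z^0(p)$, the coordinate $z_1$ increases. If $p\notin U$ then $z_1\le3/5$ for all $s$. If $p\in U$ then $z_1\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: integer witnesses.} Put $\hat p_j=(1+p_j)^2$. The image of $U$ under $p\mapsto\hat p$ is effectively open in $[1,4]^d$. Write its balls with centre $a/b$ and radius $c/b$, where $(a,b,c)$ runs through a recursively enumerable subset of $\mathbb Z^d\times\mathbb Z_{>0}^2$.

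The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} states that every recursively enumerable set of integer vectors is a projection of the set of integer zeros of an integer polynomial. Let $P_0(\xi)$, with $\xi=(a,b,c,\dots)\in\mathbb Z^k$, be such a polynomial for our set, and put
\[
P(\hat p,\xi)=|b\hat p-a|^2-c^2+c^2P_0(\xi)^2 .
\]
Then $p\in U$ if and only if $P(\hat p,\xi)<0$ for some $\xi\in\mathbb Z^k$.

\emph{Step 2: real witnesses.} For $x\in\mathbb R^k$ and $x_0,\varpi\in\mathbb R$, let
\[
\Delta=(\varpi-3-\sin x_0)^2+\sin^2\varpi+\sum_{j=1}^k\sin^2(\varpi x_j).
\]
The number $\varpi'=3+\sin x_0$ lies in $[2,4]$, so $|\varpi'-\pi|\le\frac\pi2|\sin\varpi'|\le\pi\sqrt\Delta$. Hence $|\varpi-\pi|\le5\sqrt\Delta$ and
\[
\operatorname{dist}(x_j,\mathbb Z)\le|\sin\pi x_j|\le(1+5|x_j|)\sqrt\Delta .
\]
By the mean value theorem there is an integer polynomial $P_1(x)\ge1$ such that
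$|P(\hat p,x)-P(\hat p,\xi)|\le P_1(x)\sqrt\Delta$
whenever $\hat p\in[1,4]^d$ and $\xi$ is a lattice point nearest to $x$. With one more real variable $y$, define
\[
f=3+y^2P(\hat p,x)+y^4P_1(x)^2\Delta\qquad\text{on }\mathbb R^{k+3}.
\]
If $p\notin U$, then $f\ge3-w+w^2\ge2$ everywhere, where $w=y^2P_1\sqrt\Delta$. If $p\in U$, take for $x$ an integer witness, $\varpi=\pi$, $\sin x_0=\pi-3$ and $y$ large. This shows that $f<-1$ on some open box.

\emph{Step 3: a search curve.} Let $\gamma_j(u)=u\sin(u^{2j-1})$ for $1\le j\le k+3$, and put
\[
\eta(u)=\int_0^ue^{-vf(\gamma(v))}\,dv .
\]
If $p\notin U$, then $\eta\le1/2$.

Suppose $p\in U$, and let $u_0$ be large. We find intervals $[u_0,u_0+7]=I_0\supset I_1\supset\cdots\supset I_{k+3}$ such that $\gamma_j$ lies in the $j$th side of the box on $I_j$, and $|I_j|\ge\epsilon_ju_0^{1-2j}$ with $\epsilon_j>0$ independent of $u_0$. Indeed, on $I_{j-1}$ the phase $u^{2j-1}$ increases by more than $2\pi$. So $\gamma_j$ takes values at least $u_0$ and at most $-u_0$, and it crosses the required side at speed $O(u_0^{2j-1})$. The interval $I_{k+3}$ contributes at least $e^{u_0}|I_{k+3}|$ to $\eta$. Therefore $\eta\to\infty$.

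\emph{Step 4: polynomial form.} Let $\zeta(u)$ be the vector formed by
\[
\zeta_1=1+\eta,\quad 1+u,\quad e^{-uf(\gamma(u))},\quad \hat p_j,\quad \tfrac12(2+\sin\vartheta),\quad \tfrac13(2+\cos\vartheta).
\]
Here $\vartheta$ runs through the powers $u^{2j-1}$ and through the functions $x_0$, $\varpi$, $\varpi x_j$ evaluated along $\gamma$. All these arguments vanish at $u=0$. Thus every entry of $\zeta$ is positive on $[0,\infty)$ and starts at $1$ or at some $\hat p_j$. By the chain rule, $d\zeta/du$ is a polynomial in $\zeta$ over $\mathbb Q$, of degree $e$ say.

Put $z_i=\zeta_i/(1+\zeta_i)$, and change time by $du/ds=\prod_iz_i(1-z_i)^e$. Since $dz_i/du=(1-z_i)^2\,d\zeta_i/du$, the new vector field has the required form. The factor $du/ds$ is a continuous function of $u\in[0,\infty)$ with values in $(0,1]$. So $u\mapsto s$ is a bijection of $[0,\infty)$, and (i) and (ii) follow.
\end{proof}

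Define the \emph{search time}
\[
s^*(p)=\sup\{s\ge0:z_1(s)\le2/3\}.
\]
It is finite exactly when $p\in U$. We set $e^{-s^*}=0$ when $s^*=\infty$.

\subsection{A Singular Solution and Its Sensitivity}

We now embed the orbit $z(s)$ in an equation $Y'=\mathcal F(Y)$ with constant $\Gamma$ and $E$. Regard $V$ as a derivation. It raises degrees by at most $\delta=1+\max_i\deg G_i$. Put $\ell=4\delta$, and for $\alpha\in\{0,\dots,\ell\}^\nu$ define
\[
\psi_\alpha=\prod_iz_i^{\alpha_i}(1-z_i)^{\ell-\alpha_i},\qquad
\omega_\alpha=\frac{V\psi_\alpha}{2\psi_\alpha}-2=\frac12\sum_i(\alpha_i-\ell z_i)G_i-2 .
\]
The degree of $\omega_\alpha$ is at most $\delta$, whatever the value of $\ell$. This is what allows the system below to close. Put $\chi=3z_1-2$, and let $\mathcal P$ consist of the polynomials
\[
g_\alpha=(3-V)\omega_\alpha+\omega_\alpha^2,\qquad g^+=(3-V)\chi,\qquad g^-=-g^+,\qquad g^\circ=\chi^2 .
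\]
All of them have degree at most $2\delta$.

The $\psi_\alpha$ form a basis over $\mathbb Q$ of the polynomials of degree at most $\ell$ in each variable. In this basis all coordinates of the constant $1$ are positive. Since positive rationals are sums of rational squares, each $g\in\mathcal P$ has a finite representation
\begin{equation}\label{eq:bern}
(1-V)(2-V)g=\beta_g-\sum_l\rho_{g,l}^2\,\psi_{\alpha(g,l)},\qquad \beta_g\in\mathbb Q_{>0},\quad\rho_{g,l}\in\mathbb Q .
\end{equation}

Let $N\ge2$ be an integer, chosen below, and put $J=N+1$. We consider block diagonal matrices $Y$ with the following blocks:
\begin{itemize}
\item scalars $c_4,c_3,\dots,c_0$, where $c_4=Y_{11}$;
\item for each $g\in\mathcal P$, a scalar $q_g$ and a block $\begin{pmatrix}P_g&v_g\\v_g^\top&w_g\end{pmatrix}$, where $w_g$ is scalar and the rows of $P_g$ are indexed by the $l$ in \eqref{eq:bern};
\item scalars $a,b,y_0,\dots,y_N$.
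\end{itemize}
The \emph{search equation} is
\begin{equation}\label{eq:core}
\begin{gathered}
c_0'=0,\qquad c_j'=jc_{j-1}\quad(1\le j\le4),\qquad q_g'=w_g,\\
P_g'=\diag\bigl(q_{g_{\alpha(g,l)}}\bigr)_l-\frac{P_g^2}{c_4},\qquad
v_g'=-\frac{P_gv_g}{c_4},\qquad
w_g'=\beta_gc_0-\frac{|v_g|^2}{c_4},
\end{gathered}
\end{equation}
together with
\begin{equation}\label{eq:det}
a'=Jq_{g^+}+J^2q_{g^\circ}-\frac{a^2}{c_4},\qquad b'=Jq_{g^-},\qquad
y_0'=a+b,\qquad y_j'=jy_{j-1}\quad(1\le j\le N).
\end{equation}
It is the restriction of an equation $Y'=\mathcal F(Y)$ to an invariant space of block diagonal matrices. Indeed, the linear terms send diagonal entries to diagonal entries with nonnegative rational coefficients, and $E$ selects the rows of the $P_g$ and of $a$. The subsystem \eqref{eq:core} is closed and does not involve $N$.

Let time be $\tau\in[-1,0)$, and evaluate all functions of $z$ at $z(s)$ with $s=-\log|\tau|$.

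\begin{lemma}\label{lem:singular}
The search equation has the solution $Y^*$ given by
\begin{gather*}
c_j=\tau^j,\qquad q_g=\tau^2g,\qquad w_g=\tau(2-V)g,\qquad a=-b=J\tau^3\chi,\qquad y_j=0,\\
P_g=\tau^3\diag\bigl(\omega_{\alpha(g,l)}\bigr)_l,\qquad
v_g=\tau^2\bigl(\rho_{g,l}\sqrt{\psi_{\alpha(g,l)}}\bigr)_l .
\end{gather*}
It has a positive semidefinite limit as $\tau\uparrow0$. The matrix $Y^0(p)=Y^*(-1)$ has $Y^0_{11}=1$, and its entries belong to $\mathbb Q(p)$, with positive denominators.
\end{lemma}

\begin{proof}
For every smooth $g$ on $(0,1)^\nu$,
\[
\frac d{d\tau}(\tau^jg)=\tau^{j-1}(j-V)g .
\]
The equation for $P_g$ is then the definition of $g_\alpha$. The equation for $v_g$ is the identity $(2-V)\sqrt{\psi_\alpha}=-\omega_\alpha\sqrt{\psi_\alpha}$, and the equation for $w_g$ is \eqref{eq:bern}. The others follow by substitution. As $\tau\uparrow0$, all entries except $c_0=1$ tend to zero.

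Finally, with $\zeta_i=z_i/(1-z_i)$ we have $\sqrt{\psi_\alpha}=\prod_i\zeta_i^{\alpha_i/2}(1+\zeta_i)^{-\ell/2}$. At $s=0$ this is rational in $p$, by Lemma~\ref{lem:flow}(i) and because $\ell$ is even.
\end{proof}

For $\lambda>0$, let $Y^\lambda$ be the solution with $Y^\lambda(-1)=Y^0(p)+\lambda I$. By Proposition~\ref{prop:comp} it exists on $[-1,0)$ and dominates $Y^*$. Comparison with the linear equation gives $Y^\lambda\preceq C(1+\lambda)I$, and
\begin{equation}\label{eq:clock}
Y^\lambda_{11}(\tau)=\tau^4+\lambda(2+\tau)^4 .
\end{equation}
Hence $Y^\lambda$ extends to a solution on $[-1,0]$, with $Y^\lambda(0)\succeq0$. Let $\sigma_p(\lambda)$ be its entry $y_N$ at $\tau=0$. Integrating \eqref{eq:det} gives
\begin{equation}\label{eq:sigma}
\sigma_p(\lambda)=2^N\lambda+\int_{-1}^0|\tau|^N(a^\lambda+b^\lambda)\,d\tau,\qquad 0\le a^\lambda+b^\lambda\le C(1+\lambda).
\end{equation}

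\begin{proposition}\label{prop:sens}
The integer $N$ can be chosen so that:
\begin{enumerate}
\item[(i)] $\sigma_p(\lambda)\le C\bigl(\lambda+e^{-s^*(p)}\bigr)$ for all $p\in[0,1]^d$ and $\lambda>0$;
\item[(ii)] if $p\in U$, then $\sigma_p(\lambda)/\lambda\to\infty$ as $\lambda\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D\succeq0$ solve the variational equation along $Y^*$ with $D(-1)=I$. Then $Y^\lambda-Y^*\preceq\lambda D$ by Proposition~\ref{prop:comp}, and $(Y^\lambda-Y^*)/\lambda\to D$ at each $\tau<0$.

First consider only the subsystem \eqref{eq:core}. Give the rows of $c_j$, $w_g$, $q_g$, $P_g$ the weights $j,1,2,3$ respectively, and let $\Omega$ be the diagonal matrix of weights. Each linear term feeds an entry of weight $j$ into one of weight $j+1$. The matrix $E$ selects rows of weight $3$, and $Y_{11}$ has weight $4$. Therefore $\tilde Y=|\tau|^{-\Omega/2}Y|\tau|^{-\Omega/2}$ satisfies the autonomous equation
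\[
\frac{d\tilde Y}{ds}=\tfrac12(\Omega\tilde Y+\tilde Y\Omega)+\mathcal F(\tilde Y).
\]
The rescaled solution $\tilde Y^*$ is bounded uniformly in $s$ and $p$, and $\tilde Y^*_{11}=1$. Choose an integer $N\ge2$ that bounds the norm of the linearization along all these solutions. By Gronwall's inequality, the entries of $D$ belonging to \eqref{eq:core} are at most $e^{Ns}=|\tau|^{-N}$ in modulus. Moreover $D_{c_4}\le16$ by \eqref{eq:clock}.

The variational equations for $a$ and $b$ are
\begin{equation}\label{eq:Da}
D_a'=\frac{2J\chi}{|\tau|}D_a+JD_{q_{g^+}}+J^2D_{q_{g^\circ}}+\frac{J^2\chi^2}{\tau^2}D_{c_4},\qquad D_b'=JD_{q_{g^-}} .
\end{equation}

(i) For $|\tau|>e^{-s^*}$ we have $\chi\le0$, so \eqref{eq:Da} gives $D_a+D_b\le C|\tau|^{-N}$. Since $a+b=0$ along $Y^*$, this range contributes at most $C\lambda$ to the integral in \eqref{eq:sigma}. The remaining range contributes at most $C(1+\lambda)e^{-s^*}$.

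(ii) By \eqref{eq:Da}, $dD_a/ds\ge2J\chi D_a$. Hence $D_a>0$. Since $\chi\to1$, also $D_a\ge\epsilon_p|\tau|^{-J}$ for some $\epsilon_p>0$. As $J=N+1$, the integral of $|\tau|^ND_a$ diverges. Fatou's lemma in \eqref{eq:sigma} proves the claim.
\end{proof}

The \emph{reset equation} is the equation $Y'=\mathcal F(Y)$ in which $\Gamma$ feeds $y_N$ into every other diagonal entry with coefficient $1$, and $E$ selects all rows except those of $c_4$ and $y_N$. On matrices $\diag(c,Z,\sigma)$, with $c=c_4$ and $\sigma=y_N$, it reads
\[
c'=\sigma,\qquad Z'=\sigma I-Z^2/c,\qquad\sigma'=0 .
\]
Let $\Phi$ be the map obtained by running the search equation and then the reset equation, each for unit time.

\begin{lemma}\label{lem:reset}
For every $\lambda>0$, the value $\Phi(Y^0(p)+\lambda I)$ is defined and
\[
\tfrac12\sigma_p(\lambda)I\preceq\Phi(Y^0(p)+\lambda I)\preceq2\bigl(\sigma_p(\lambda)+16\lambda\bigr)I .
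\]
\end{lemma}

\begin{proof}
The reset starts at $t=0$ with $c=16\lambda$, $Z\succeq0$ and $\sigma=\sigma_p(\lambda)>0$. Thus $\sigma t\le c(t)\le\bar c:=\sigma+16\lambda$ on $[0,1]$. The eigenvectors of $Z$ stay fixed, and each eigenvalue solves $x'=\sigma-x^2/c$ with $x(0)\ge0$. The function $\sigma t/2$ is a subsolution, so $x(1)\ge\sigma/2$. Also $x'\le\bar c-x^2/\bar c$, so $x(1)\le\bar c\coth1\le2\bar c$, whatever the initial value.
\end{proof}

\subsection{Characterization of the Solvability Regions}

\begin{theorem}\label{thm:main}
A set $U\subset[0,1]^d$ is the solvability region of a rational family if and only if it is effectively open. In that case the family can be chosen with the following properties.
\begin{enumerate}
\item[(a)] It is in bounded real form for every $p$, and only $M$ depends on $p$.
\item[(b)] Its coefficients are constant on each third of the period. Alternatively, for any prescribed finite $k$, they can be taken of class $C^k$ in $t$.
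\item[(c)] For $p\notin U$, even the inequality \eqref{eq:ineq} has no $\theta$-periodic solution.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{i. The family.} Let $U$ be effectively open. For the first version of (b), take $T=1$ and $\phi\equiv1$. For the second, let $\phi$ be the $T$-periodic extension of $[(t/T)(1-t/T)]^{k+1}$, where $T\in\mathbb Q$ is chosen so that $\int_0^T\phi^2\,dt=1$. Choose a polynomial $\varrho\in\mathbb Q[p]$, positive on the cube, such that $\varrho Y^0$ is polynomial and has norm at most one there.

Consider \eqref{eq:aux} with period $\theta=3T$ and the following data:
\begin{itemize}
\item on $[0,T]$, the pair $(\Gamma,E)$ of the search equation, and $Q=0$;
\item on $[T,2T]$, the pair $(\Gamma,E)$ of the reset equation, and $Q=0$;
\item on $[2T,3T]$, $\Gamma=E=0$ and $Q=\varrho(p)Y^0(p)$.
\end{itemize}
For every large integer $\kappa$, Lemma~\ref{lem:realize} gives a rational family with properties (a) and (b). For the smooth version, note that each coefficient is a constant plus piecewise constant multiples of $\phi$ and $\phi^2$.

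By homogeneity, the solutions on the first two intervals are $e^{-\kappa t}$ times solutions of $Y'=\mathcal F(Y)$ in the time variable $\int\phi^2dt$. On the third interval the equation is linear, and it preserves $Y_{11}>0$ because $Y^0_{11}=1$. Put
\[
\mu=\varrho(p)\int_0^Te^{-\kappa(T-t)}\phi(t)^2\,dt>0 .
\]
The period map then sends $\mu(Y^0+H)$ to $\mu(Y^0+\mathcal T(H))$, where
\[
\mathcal T(H)=e^{-3\kappa T}\,\Phi(Y^0+H).
\]
By Proposition~\ref{prop:comp} and Lemma~\ref{lem:reset}, $\mathcal T$ is defined, smooth and order preserving on all $H\succ0$ in $\mathbb S^n$. The constant in Proposition~\ref{prop:sens} does not depend on $\kappa$. We can therefore fix $\kappa$ so large that, for all $p$ and all $\lambda>0$,
\begin{equation}\label{eq:sandwich}
\tfrac12e^{-3\kappa T}\sigma_p(\lambda)I\preceq\mathcal T(\lambda I)\preceq\tfrac12\bigl(\lambda+e^{-s^*(p)}\bigr)I .
\end{equation}

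\emph{ii. Nonexistence for $p\notin U$.} Suppose that $Z$ is a periodic subsolution, and write $Z(0)=\mu(Y^0+H)$. If $H\preceq\lambda I$ with $\lambda>0$, then comparison over one period and \eqref{eq:sandwich} give
\[
H\preceq\mathcal T(\lambda I)\preceq\tfrac\lambda2I .
\]
Repeating this argument shows that $H\preceq\lambda I$ for every $\lambda>0$. Comparison on $[0,T]$ and \eqref{eq:clock} now give $Z_{11}(T)\le16\mu\lambda$ for every $\lambda>0$. This contradicts $Z_{11}>0$ and proves (c).

\emph{iii. Existence for $p\in U$.} By \eqref{eq:sandwich} and Proposition~\ref{prop:sens}(ii), we have $\mathcal T(I)\preceq I$ and $\mathcal T(\lambda_0I)\succeq\lambda_0I$ for some $\lambda_0\in(0,1)$. The iterates of $\lambda_0I$ increase to a fixed point $H_*$ with $\lambda_0I\preceq H_*\preceq I$. This gives a periodic solution $Y$ of \eqref{eq:aux}.

Let $\mathcal D$ be the derivative of $\mathcal T$ at $H_*$. It preserves the semidefinite cone by \eqref{eq:pos}. For small $\epsilon\in(0,1)$, Proposition~\ref{prop:sens}(ii) gives
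\[
\mathcal T(\epsilon H_*)\succeq\mathcal T(\epsilon\lambda_0I)\succ\epsilon I\succeq\epsilon H_* .
\]
On the other hand, Proposition~\ref{prop:comp}(ii) gives $\mathcal T(\epsilon H_*)\preceq H_*-(1-\epsilon)\mathcal DH_*$. Hence $\mathcal DH_*\prec H_*$. Since $H_*\succ0$, the positive map $\mathcal D$ has spectral radius less than one on $\mathbb S^n$. Thus $X(t)=I-Y(-t)$ is stabilizing.

We record an estimate for later use. Taking $\lambda=\|H_*\|$ in \eqref{eq:sandwich} gives $\|H_*\|\le e^{-s^*(p)}$. Comparison with the solution for $H=e^{-s^*(p)}I$, together with Proposition~\ref{prop:sens}(i), yields
\begin{equation}\label{eq:margin}
Y_{11}(t)\le Ce^{-s^*(p)}\qquad(T\le t\le2T).
\end{equation}

\emph{iv. Every solvability region is effectively open.} For an arbitrary rational family, let $\Psi_p:X(\theta)\mapsto X(0)$ be the period map. Its domain is the open set of pairs $(p,X(\theta))$ for which the solution exists and satisfies \eqref{eq:sign} on $[0,\theta]$.

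A \emph{certificate} consists of a closed rational ball $\mathcal B$ of parameters, a rational inner product on $\mathbb S^n$, and a closed rational ball $\mathcal B'$ for this inner product. We require that $\mathcal B\times\mathcal B'$ lie in the domain and that, in the corresponding operator norm,
\[
\Psi_p(X)\in\operatorname{int}\mathcal B',\qquad\|D\Psi_p(X)\|<1\qquad\text{for all }(p,X)\in\mathcal B\times\mathcal B' .
\]
By the contraction principle, $\Sigma(p)$ is then solvable for every $p\in\mathcal B$. Conversely, at a stabilizing solution $D\Psi_p$ is a strict contraction for some rational inner product. So every solvable parameter is interior to the ball $\mathcal B$ of some certificate.

The requirements are strict conditions on a compact set. Whenever they hold, they are confirmed in finite time by integrating the equation and its variational equation on a sufficiently fine grid, with Gronwall error bounds (see also \cite{GZB}). Running these checks in parallel for all candidates lists balls whose union, within the cube, is the solvability region.
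\end{proof}

\section{Consequences for Computation}\label{sec:cons}

Let $\mathcal H\subset\{1,2,\dots\}$ be the halting set. The union of the open intervals with centre $1/j$ and radius $1/(2j(j+1))$, for $j\in\mathcal H$, defines an effectively open subset of $[0,1]$. It contains $1/j$ exactly when $j\in\mathcal H$. Let $\Sigma$ be a family given by Theorem~\ref{thm:main} for this set.

The convergence theorem of \cite{Wang} concerns continuous coefficients and has three hypotheses. The first two are positivity of the minimizer's weight and a detectability condition. Both hold in bounded real form. The third is $\mathcal A^\Sigma\ne\emptyset$. Here $\mathcal A^\Sigma$ consists of the periodic laws $u_2=Kx+Wu_1$ that stabilize the plant and for which the maximizer's Riccati equation has a periodic stabilizing solution with negative definite control Hessian.

\begin{corollary}\label{cor:undec}
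The equation $\Sigma(1/j)$ is solvable if and only if $j\in\mathcal H$. Hence solvability of SGTRDEs with rational piecewise polynomial coefficients is complete for the recursively enumerable problems. It remains so when the dimensions and all coefficients other than $M$ are fixed.

For the version of $\Sigma$ with continuous coefficients, each of the following statements about $\Sigma(1/j)$ is also equivalent to $j\in\mathcal H$, and is therefore undecidable.
\begin{enumerate}
\item[(i)] The set $\mathcal A^\Sigma$ is nonempty.
\item[(ii)] The mean-square $L^2$ gain from $u_1$ to $M^{1/2}x$, with $x(0)=0$, is less than one.
\item[(iii)] There is a $\theta$-periodic $C^1$ function $X$ such that, for all $t$,
\[
\begin{pmatrix}
\dot X+A_0^\top X+XA_0+\sum_{k=1}^rA_k^\top XA_k+M&XB_{01}+\sum_{k=1}^rA_k^\top XB_{k1}\\[2pt]
B_{01}^\top X+\sum_{k=1}^rB_{k1}^\top XA_k&-I+\sum_{k=1}^rB_{k1}^\top XB_{k1}
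\end{pmatrix}\prec0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertions follow from Theorem~\ref{thm:main} and from part iv of its proof, which is uniform in the data.

Suppose the equation is solvable. Then $(K,W)=(0,0)$ lies in $\mathcal A^\Sigma$. To obtain (iii), add to the solution a small positive multiple of the periodic solution of the closed-loop Lyapunov equation with weight $I$, and take a Schur complement.

Conversely, (iii) implies \eqref{eq:ineq}. A law in $\mathcal A^\Sigma$ only adds $|Kx+Wu_1|^2$ to the payoff, so its Riccati solution also satisfies \eqref{eq:ineq}. In both cases $j\in\mathcal H$ by Theorem~\ref{thm:main}(c).

Finally, we use the stochastic bounded real lemma \cite[Chapter 8]{DMS}. For an exponentially mean-square stable system with continuous periodic coefficients, it states that (ii) holds if and only if the Riccati equation has a periodic stabilizing solution with $I-\sum_{k=1}^rB_{k1}^\top XB_{k1}\succ0$.
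\end{proof}

A promise that the solution exists does not restore any a priori bound.

\begin{corollary}\label{cor:growth}
There is a one-parameter rational family $\Sigma^+$ in bounded real form, with continuous coefficients, such that $\Sigma^+(1/j)$ is solvable for every $j\in\mathcal H$, and none of the following is bounded on $\mathcal H$ by a total computable function of $j$:
\begin{enumerate}
\item[(i)] the norm $\|X(0)\|$ of the stabilizing solution;
\item[(ii)] the running time of any Turing machine that outputs a rational matrix within distance $1$ of $X(0)$;
\item[(iii)] the number of outer steps that the iteration of \cite{Wang} needs to come within distance $1$ of $X(0)$, with all inner problems solved exactly.
\end{enumerate}
\end{corollary}

\begin{proof}
The search time $s^*(1/j)$ has no computable bound on $\mathcal H$. Otherwise we could compute $z_1$ at the time given by the bound. Its value is at least $2/3$ if $j\in\mathcal H$ and at most $3/5$ if not, so this would decide $\mathcal H$.

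Enlarge the continuous version of $\Sigma$ by one state $\bar x$, one control $\bar u$ of the maximizer and one Brownian motion $\bar w$. Let $d\bar x=-\frac\kappa2\bar x\,dt$, add $(\bar x+\bar u)\,d\bar w$ to $dx_1$, and add $\bar x^2-\bar u^2$ to the payoff. We may assume $\kappa>1$, so the resulting family $\Sigma^+$ is in bounded real form. On matrices $X(t)=\diag(I-Y(-t),\xi(-t))$, its Riccati equation is \eqref{eq:aux} together with
\begin{equation}\label{eq:xi}
\xi'=-\kappa\xi+1/Y_{11}.
\end{equation}
For $j\in\mathcal H$, take $Y$ from part iii of the proof of Theorem~\ref{thm:main}, and take the periodic solution $\xi$. This solution is stabilizing, because $\bar x$ decays by itself and drives a stable closed loop. By \eqref{eq:margin}, $\xi(0)\ge C^{-1}e^{s^*(1/j)}$. This proves (i). Statement (ii) follows, since a time bound also bounds the size of the output.

For (iii), note that with an inactive minimizer the iteration of \cite{Wang} is Newton's method started at $X^{(0)}=0$. Its iterates are defined and satisfy $0\preceq X^{(h)}\preceq X$. This is Kleinman's monotonicity argument \cite{Kleinman}, and it is part of the convergence theorem in \cite{Wang} with $(K,W)=(0,0)$. The iterates inherit the block structure. In our coordinates they are periodic, they satisfy $Y\preceq Y^{(h)}\preceq I$, and
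\[
(Y^{(h+1)})'=-\kappa Y^{(h+1)}+\phi^2\bigl(\mathcal L_{Y^{(h)}}Y^{(h+1)}+Q\bigr).
\]
Put $\epsilon_h=\min_tY^{(h)}_{11}(t)$, so that $\epsilon_0=1$. We bound the entries of $Y^{(h+1)}$ from below, with constants independent of $h$ and $j$.

On $[T,2T]$ we have $Y^{(h+1)}\succeq Y\succeq0$. There the entry $c_0$ starts above $C^{-1}$ and satisfies $c_0'\ge-(\kappa+2/\epsilon_h)c_0$. After the load phase, therefore,
\[
Y^{(h+1)}(0)=\mu(Y^0+H),\qquad H\succeq0,\qquad H_{c_0}\ge C^{-1}e^{-2T/\epsilon_h}.
\]
On $[0,T]$ the equations for $c_0,\dots,c_4$ are linear. With $\tau=-1+\int_0^t\phi^2$, they give $c_4\ge C^{-1}\bigl(\tau^4+(1+\tau)^4H_{c_0}\bigr)$. On $[T,3T]$ we have $c_4'\ge-\kappa c_4$. Hence
\[
\epsilon_{h+1}\ge C^{-1}e^{-2T/\epsilon_h}.
\]
The Newton linearization of $1/Y_{11}$ in \eqref{eq:xi} is at most $2/\epsilon_h$, so $\xi^{(h+1)}\le2/(\kappa\epsilon_h)$. Thus $\xi^{(h)}$ is bounded by a computable function of $h$ alone. A computable bound on the number of steps would then give one for $\xi(0)$, and hence for $s^*(1/j)$.
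\end{proof}

Tests on sampled parameters can also misrepresent the solvability region completely.

\begin{corollary}\label{cor:measure}
For every $\epsilon>0$ there is a one-parameter rational family in bounded real form that is solvable at every rational $p\in[0,1]$ and unsolvable on a set of Lebesgue measure at least $1-\epsilon$.
\end{corollary}

\begin{proof}
We may take $\epsilon$ rational. Enumerate the rationals effectively, cover the $j$th one by an open interval of length $\epsilon2^{-j}$, and apply Theorem~\ref{thm:main} to the union.
\end{proof}

\begin{remark}
The fixed dimensions in Corollaries~\ref{cor:undec} and~\ref{cor:growth} are very large, and we have not tried to reduce them. The proof uses the control-dependent noise that creates the denominator $Y_{11}$, and coefficients that vanish on part of the period. We do not know whether solvability remains undecidable when the noise is independent of both controls, or when the coefficients are trigonometric polynomials.
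\end{remark}

\end{document}
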